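# Locally refined successive approximation converges to a single stationary point of every C¹ function with compact level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The successive approximation framework of Bűrmen and Tuma runs an arbitrary heuristic on piecewise-constant approximations of a function $f$. For continuously differentiable $f$ with compact level sets, it guarantees that the limit points of a certain subsequence of iterates are stationary. We change the rule for choosing the approximations and prove, for the same functions, that the whole sequence of iterates converges to one stationary point. The heuristic remains arbitrary, every decrease is accepted, and no randomness, convexity or Łojasiewicz inequality is used. Continuous differentiability can be weakened to local Hölder continuity, in which case the limit is stationary whenever $f$ is differentiable there. The new rule contains a safeguard whose cost is exponential in the dimension. For $C^2$ functions with nondegenerate stationary points and suitable parameters it is never activated.

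We also prove three limitations of all deterministic methods whose iterate is the best evaluated point. Convergence to a local minimizer cannot be guaranteed, even for $C^\infty$ functions. In dimension at least two, our guarantee cannot be obtained from comparisons of function values alone, and it cannot be extended to all continuous functions.

*MSC:* 65K05; 90C56

*Keywords:* Unconstrained minimization; Direct search; Successive approximation; Grid; Convergence of iterates

## 1. Introduction

Direct search methods attack the problem

$$\min_{\mathbf x\in\mathbb R^n} f(\mathbf x) \tag{1}$$

using only values of $f$. Many of them accept every decrease and obtain their convergence theory by keeping the trial points on a grid [18,10]. In the framework of Bűrmen and Tuma [9], a heuristic is applied to increasingly fine piecewise-constant approximations of $f$. Their main result [9, Theorem 16] assumes that $f$ is continuously differentiable with compact level sets, that the step size tends to zero, and that the grids and search directions satisfy certain geometric conditions. It concludes that the iterates at which the grid is changed have only stationary limit points.

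This conclusion covers only a subsequence, and it does not say that even this subsequence converges. The basic results for generalized pattern search [6], mesh adaptive direct search [7,1] and adaptive direct search [8] have the same form. Audet [4] showed that pattern search can have infinitely many limit points on a $C^1$ function, some of them nonstationary. He also showed that differentiability at the limit alone does not ensure stationarity.

Later work gives stronger information about limit points. For Lipschitz gradients, sufficient decrease combined with step expansion drives the gradient to zero along the whole sequence [12]. The covering step of Audet, Bouchet and Bourdin [5] samples a ball of fixed radius densely and, under weak assumptions, makes all refined points local minimizers. Greenstein and Hallak [13] use a random exploration step to obtain directional stationarity of all limit points almost surely. None of these statements gives a single limit. The theorems known to us that do so require more structure, such as convexity, a nondegenerate minimizer [11], or a Łojasiewicz-type inequality [2,3]. Without such structure even a gradient trajectory of a $C^\infty$ function can spiral forever [2].

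We show that no such structure is needed if the approximations are chosen differently. Our grid is refined only near a chain of nested boxes, called windows, and is coarsened when the iterate leaves a window. Once a prescribed number of windows of one size have been discarded, each further one is inspected before it can be discarded.

With this rule, and for any heuristic, **the whole sequence of iterates converges to a single point** for every locally Hölder $f$ with compact level sets (Theorem 7). The limit is stationary if $f$ is differentiable at that one point. With asymptotically dense directions and finer grids, it is also Clarke stationary if $f$ is locally Lipschitz, and second-order stationary if $f$ is twice differentiable there. If inspections are omitted, the method needs only comparisons. The same stationarity statements then hold at every limit point of the whole sequence, provided the initial level set is bounded (Theorem 8).

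A change of algorithm is unavoidable. By Theorem 11, for $n\ge2$, the best evaluated points of any deterministic comparison-based instance of [9] fail to converge to a stationary point on some $C^\infty$ function. The price of our change is that an inspection takes exponentially many evaluations in $n$. We prove no general rate of convergence.

Several ingredients are borrowed. The partitionings and the condition on the directions come from [9], and dense directions are used as in [7,1]. The test that ends an inspection is the exclusion test of Lipschitz global optimization [15]. Vavasis [19] used nested boxes to locate approximate stationary points. The stabilization of the windows follows the pattern of finite-injury arguments [16]. Hiding a dip where a method never samples is a standard device [17].

Section 2 develops the framework and proves its convergence. Section 3 treats nondegenerate problems and proves the impossibility results. Section 4 concludes.

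*Notation.* The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\mathbf e^1,\dots,\mathbf e^n$ are the coordinate vectors. The *iterate* $\mathbf x_t$ is the point with the lowest value among the first $t$ points at which $f$ is evaluated, the earliest one in case of a tie. Within an algorithm, $\mathbf x$ is the current iterate. We write $\mathcal L=\{\mathbf z:f(\mathbf z)\le f(\mathbf x_1)\}$ and $\xi_l=2^{-l}$.

## 2. Background

Fix positive constants $\alpha,\Lambda,K$. Fix also grid spacings $h_0>h_1>\cdots>0$ such that every ratio $h_l/h_{l+1}$ is an integer and

$$\delta_l:=\sqrt n\,h_l\le\Lambda\xi_l .$$

For a finite set $\mathcal B$ of nonzero vectors let

$$\epsilon(\mathcal B)=\min_{\|\mathbf v\|=1}\ \max_{\mathbf b\in\mathcal B}\frac{\mathbf b^{\mathrm T}\mathbf v}{\|\mathbf b\|}.$$

**Definition 1.** The set $\mathcal B$ is an *admissible basis of level $l$* if

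$$\|\mathbf b\|\le\Lambda,\qquad \epsilon(\mathcal B)\|\mathbf b\|-\delta_l/\xi_l\ge\alpha\qquad\text{for all }\mathbf b\in\mathcal B. \tag{2}$$

The *density condition* holds if $\delta_l/\xi_l\to0$ and every basis used at level $l$ contains $\pm\mathbf u_l$, where $\{\mathbf u_l\}$ is a sequence of unit vectors having every unit vector as a limit point.

Conditions (2) correspond to assumptions A2 and A3 of [9]. They hold for $\mathcal B=\{\pm\mathbf e^1,\dots,\pm\mathbf e^n,\pm\mathbf u_l\}$ with $\Lambda=1$, $\alpha=1/(2\sqrt n)$ and $h_l\le\xi_l/(2n)$.

**Definition 2.** A *chain of windows* of depth $d$ consists of $\mathcal V_0=\mathbb R^n$ and boxes

$$\mathcal V_l=\mathcal V_{l-1}\cap\{\mathbf z:\|\mathbf z-\mathbf c_l\|_\infty\le K\xi_l\},\qquad l=1,\dots,d, \tag{3}$$

where the *anchor* $\mathbf c_l$ belongs to $\mathcal V_{l-1}$. We call $l$ the level of $\mathcal V_l$.

A chain defines a partitioning of $\mathbb R^n$. Call the sets $h_l(\mathbf k+[0,1)^n)$, $\mathbf k\in\mathbb Z^n$, the *cubes of level $l$*, and put

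$$\mathcal U_l=\{\mathbf z:\operatorname{dist}(\mathbf z,\mathcal V_l)\le\Lambda\xi_l\}.$$

Start with all cubes of level $0$. For $l=1,\dots,d$ in turn, split every cube of level $l-1$ that meets $\mathcal U_l$ into cubes of level $l$. The resulting cubes are the partitions.

Each partition is represented by its center, except that the one containing the current iterate is represented by that iterate. As in [9], $\mathcal R(\mathbf z)$ is the representative of the partition containing $\mathbf z$, and the approximation is $\tilde f=f\circ\mathcal R$. Evaluating $\tilde f$ at $\mathbf z$ means evaluating $f$ at $\mathcal R(\mathbf z)$.

**Lemma 3.** *Let $D=3\Lambda+2\sqrt nK$.*

*(a) If $\mathbf y\in\mathcal V_d$ and $\|\mathbf b\|\le\Lambda$, then $\|\mathcal R(\mathbf y+\xi_d\mathbf b)-\mathbf y-\xi_d\mathbf b\|\le\delta_d$.*

*(b) If $1\le l\le d$, $\mathbf y\in\mathcal V_l$, and $\mathbf z$ lies in $\mathcal V_l$ or in a partition of level at least $l$, then $\|\mathbf z-\mathbf y\|\le D\xi_l$.*

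**Proof.** The sets $\mathcal U_l$ are nested, so every point of $\mathcal U_l$ lies in a partition of level at least $l$. In particular $\mathbf y+\xi_d\mathbf b$ lies in a partition of diameter $\delta_d$, which proves (a).

In (b), the point $\mathbf z$ belongs to a cube of level $l-1$ that meets $\mathcal U_l$. Hence $\operatorname{dist}(\mathbf z,\mathcal V_l)\le\delta_{l-1}+\Lambda\xi_l\le3\Lambda\xi_l$. The diameter of $\mathcal V_l$ is at most $2\sqrt nK\xi_l$. □

The next notion replaces that of a limit of unsuccessful iterates. It asks for a nearly unsuccessful set of trial steps at *every* small scale, located within a distance comparable to that scale.

**Definition 4.** A point $\mathbf x_*$ is *certified* if there is a constant $C$ with the following property. For every sufficiently large $l$ there are a point $\mathbf a_l$, an admissible basis $\mathcal B_l$ of level $l$, and points $\mathbf z_l(\mathbf b)$ such that, for all $\mathbf b\in\mathcal B_l$,

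$$\|\mathbf a_l-\mathbf x_*\|\le C\xi_l,\qquad \|\mathbf z_l(\mathbf b)-\mathbf a_l-\xi_l\mathbf b\|\le\delta_l,\qquad f(\mathbf z_l(\mathbf b))\ge f(\mathbf a_l)-\xi_l^3. \tag{4}$$

For $f$ Lipschitz near $\mathbf y$, the Michel–Penot derivative [14] is

$$f^\diamond(\mathbf y;\mathbf u)=\sup_{\mathbf w\in\mathbb R^n}\limsup_{s\downarrow0}\frac{f(\mathbf y+s\mathbf w+s\mathbf u)-f(\mathbf y+s\mathbf w)}{s}.$$

It is at most the Clarke derivative. Its nonnegativity in all directions therefore implies Clarke stationarity.

**Lemma 5.** *Let $\mathbf x_*$ be certified.*

*(a) If $f$ is Fréchet differentiable at $\mathbf x_*$, then $\nabla f(\mathbf x_*)=\mathbf 0$.*

*If the bases $\mathcal B_l$ satisfy the density condition, the following also hold.*

*(b) If $f$ is Lipschitz near $\mathbf x_*$, then $f^\diamond(\mathbf x_*;\mathbf u)\ge0$ for all $\mathbf u$.*

*(c) If $f$ is twice differentiable at $\mathbf x_*$, then $\nabla^2f(\mathbf x_*)$ is positive semidefinite.*

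**Proof.** Let $\mathbf g=\nabla f(\mathbf x_*)$. Choose $\mathbf b\in\mathcal B_l$ with $-\mathbf g^{\mathrm T}\mathbf b\ge\epsilon(\mathcal B_l)\|\mathbf b\|\|\mathbf g\|$ and put $\mathbf z=\mathbf z_l(\mathbf b)$. By (2) and (4),

$$\mathbf g^{\mathrm T}(\mathbf z-\mathbf a_l)\le-\alpha\xi_l\|\mathbf g\|.$$

Both $\mathbf z$ and $\mathbf a_l$ are within $(C+2\Lambda)\xi_l$ of $\mathbf x_*$. Expanding $f$ about $\mathbf x_*$ gives

$$-\xi_l^3\le f(\mathbf z)-f(\mathbf a_l)\le-\alpha\xi_l\|\mathbf g\|+o(\xi_l),$$

so $\mathbf g=\mathbf 0$.

For (b) and (c), fix a unit vector $\mathbf u$. Pass to a subsequence on which $\mathbf u_l\to\mathbf u$ and $(\mathbf a_l-\mathbf x_*)/\xi_l$ converges to some $\mathbf w$. Along it,

$$\mathbf a_l=\mathbf x_*+\xi_l\mathbf w+o(\xi_l),\qquad \mathbf z_l(\pm\mathbf u_l)=\mathbf x_*+\xi_l(\mathbf w\pm\mathbf u)+o(\xi_l).$$

If $f$ is Lipschitz near $\mathbf x_*$, then (4) yields

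$$f(\mathbf x_*+\xi_l\mathbf w+\xi_l\mathbf u)-f(\mathbf x_*+\xi_l\mathbf w)\ge-o(\xi_l).$$

This proves (b), since $f^\diamond$ is positively homogeneous in $\mathbf u$. If $f$ is twice differentiable at $\mathbf x_*$, then (a) and Taylor's formula give

$$-2\xi_l^3\le f(\mathbf z_l(\mathbf u_l))+f(\mathbf z_l(-\mathbf u_l))-2f(\mathbf a_l)=\xi_l^2\,\mathbf u^{\mathrm T}\nabla^2f(\mathbf x_*)\mathbf u+o(\xi_l^2),$$

which proves (c). □

The framework has two further sets of parameters: *quotas* $R_l\in\{0,1,\dots,\infty\}$ and positive *inspection spacings* $\sigma_j$. By our definition of the iterate, every evaluated point that lowers $f$ is accepted at once.

**Algorithm 1.** Successive approximation on nested windows

1. Evaluate $f$ at a starting point $\mathbf x_1$. Set $d:=0$, $\mathcal V_0:=\mathbb R^n$ and $j:=0$.
2. Form $\tilde f$ from the current chain and iterate. Evaluate it at any finite set of points. If the iterate has changed, go to step 5.
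3. Set $\mathbf y:=\mathbf x$, choose a basis $\mathcal B$ of level $d$, and evaluate $\tilde f$ at $\mathbf y+\xi_d\mathbf b$ for $\mathbf b\in\mathcal B$, optionally stopping at the first decrease. If the iterate has changed, go to step 5.
4. Append the window $\mathcal V_{d+1}$ with anchor $\mathbf x$, set $d:=d+1$, and go to step 2.
5. If $\mathbf x\in\mathcal V_d$, go to step 2.
6. If at least $R_d$ windows of level $d$ have been discarded so far, call Algorithm 2.
7. If $\mathbf x\notin\mathcal V_d$, discard $\mathcal V_d$ and set $d:=d-1$. In either case go to step 5.

**Algorithm 2.** Inspection of $\mathcal V_d$

Repeat the following round.

- (a) Set $j:=j+1$. Evaluate $f$ on a finite set $\mathcal N_j\subseteq\mathcal V_d$ that has a point within distance $\sigma_j$ of every point of $\mathcal V_d$. If the iterate has changed in this step, return.
- (b) If $\min_{\mathcal N_j}f>f(\mathbf x)+\xi_j^3$, return.
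- (c) Set $\mathbf y:=\mathbf x$, choose a basis $\mathcal B$ of level $j$, and evaluate $f$ at $\mathbf y+\xi_j\mathbf b$ for all $\mathbf b\in\mathcal B$.

The counter $j$ is never reset. Step 2 is where the heuristic runs. It may, for example, perform finitely many Nelder–Mead iterations on $\tilde f$.

A *pass* is the part of the run between two consecutive entries into step 2. Every pass starts with $\mathbf x\in\mathcal V_d$. By Lemma 3(a), we have the following fact.

(F) The anchor of any window of level $l+1$, taken as $\mathbf a_l$, satisfies the last two conditions of (4), with the basis and the evaluated points of the unsuccessful step 3 that created the window.

We use the following assumptions.

- **B1.** Every basis chosen at level $l$ is admissible for that level.
- **B2.** The set $\mathcal L$ is bounded.
- **B3.** The function $f$ is continuous, and there is $j_0$ such that $f(\mathbf z)\le f(\mathbf y)+\xi_j^3$ whenever $j\ge j_0$, $\mathbf y\in\mathcal L$ and $\|\mathbf z-\mathbf y\|\le\sigma_j$.
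- **B4.** All quotas $R_l$ are finite.

The algorithm does not need to know $j_0$. With $\sigma_j=2^{-j^2}$, B3 holds for every locally Hölder function satisfying B2. Indeed, compactness of $\mathcal L$ gives $H,\nu,r>0$ such that $|f(\mathbf z)-f(\mathbf y)|\le H\|\mathbf z-\mathbf y\|^\nu$ for $\mathbf y\in\mathcal L$ and $\|\mathbf z-\mathbf y\|\le r$, and $H2^{-\nu j^2}\le8^{-j}$ for large $j$.

**Lemma 6.** *Assume B1–B4, and suppose that every call of Algorithm 2 returns. Then for every $l$ some window of level $l$ is created and never discarded.*

**Proof.** There are infinitely many passes, because each execution of steps 5–7 either leads back to step 2 or lowers $d$. Call a window *permanent* if it is never discarded. The window $\mathcal V_0$ is permanent. Suppose a permanent $\mathcal V_l$ has been created, and consider the run from then on.

We first show that only finitely many windows of level $l+1$ are discarded. Suppose otherwise. By B4, all but finitely many of them are discarded immediately after an inspection. Such an inspection returned in step (b), since a return in step (a) puts the iterate inside the window. Every round has its own index $j$, so all but finitely many of these returns have $j\ge j_0$.

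Let $\mathcal V$ be a window discarded after such a return, and let $\mathbf x$ be the iterate at that moment. If some $\mathbf y\in\mathcal V$ had $f(\mathbf y)\le f(\mathbf x)$, then $\mathbf y\in\mathcal L$, and B3 would give $\min_{\mathcal N_j}f\le f(\mathbf x)+\xi_j^3$. This contradicts the test in step (b). Thus no later iterate belongs to $\mathcal V$.

The anchor of any later window of level $l+1$ is an iterate in $\mathcal V_l$. By (3), its distance from the anchor of $\mathcal V$ exceeds $K\xi_{l+1}$. We obtain infinitely many points of $\mathcal L$ with pairwise distances above $K\xi_{l+1}$, which contradicts B2.

It remains to exclude that, from some time on, there is no window of level $l+1$. In that case step 4 is never reached again, so every pass accepts the center of a cube of level at most $l$. Only finitely many such centers lie in $\mathcal L$, and no point is accepted twice. This is a contradiction. □

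We can now prove the main theorem.

**Theorem 7.** *Assume B1–B4. Whatever points are chosen in step 2, the whole sequence $\{\mathbf x_t\}$ converges to a point $\mathbf x_*$, and the following hold.*

*(a) If $f$ is Fréchet differentiable at $\mathbf x_*$, then $\nabla f(\mathbf x_*)=\mathbf 0$.*

*(b) If the density condition holds and $f$ is Lipschitz near $\mathbf x_*$, then $f^\diamond(\mathbf x_*;\cdot)\ge0$. In particular $\mathbf x_*$ is Clarke stationary.*

*(c) If the density condition holds and $f$ is twice differentiable at $\mathbf x_*$, then $\nabla^2f(\mathbf x_*)$ is positive semidefinite.*

*In particular, under B1 and B4 and with $\sigma_j=2^{-j^2}$, the iterates converge to a single stationary point of every continuously differentiable $f$ with compact level sets.*

**Proof.** By Lemma 5 it suffices to show that the iterates converge to a point certified by bases used in the run.

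*Case 1: every inspection returns.* Let $\mathcal V_0\supseteq\mathcal V_1\supseteq\cdots$ be the permanent windows given by Lemma 6. For $l\ge1$ they are nonempty and compact, and their diameters tend to zero. Their intersection is a single point $\mathbf x_*$. The anchor of $\mathcal V_{l+1}$ is within $\sqrt nK\xi_{l+1}$ of $\mathbf x_*$, so $\mathbf x_*$ is certified by (F).

To prove convergence, fix $l\ge1$. Choose a pass that starts so late that:

- the permanent window $\mathcal V_l$ already exists;
- no center of a cube of level below $l$ is accepted from then on;
- the sum of $\Lambda\xi_j$ over all inspection rounds still to come is at most $\xi_l$.

The second requirement can be met because $\mathcal L$ contains finitely many such centers. The third can be met because $j$ is never reset.

The iterate at the start of this pass lies in $\mathcal V_l$. A later iterate found in step 2 or 3 lies in a partition of level at least $l$. One found in step (a) of an inspection lies in a window contained in $\mathcal V_l$. By Lemma 3(b), all these iterates are within $D\xi_l$ of $\mathbf x_*$.

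Any other iterate is found in step (c) of some round $j$, and is within $\Lambda\xi_j$ of the iterate at the start of that step. These displacements sum to at most $\xi_l$. Hence all later iterates are within $(D+1)\xi_l$ of $\mathbf x_*$. Since $l$ was arbitrary, $\mathbf x_t\to\mathbf x_*$.

*Case 2: the inspection of some window $\mathcal V$ never returns.* Let $\mathbf a_j$ be the iterate at the start of its round $j$. In that round the iterate can change only in step (c), so it stays within $\Lambda\xi_j$ of $\mathbf a_j$. Therefore the iterates converge to a point $\mathbf x_*$, and

$$\|\mathbf a_j-\mathbf x_*\|\le2\Lambda\xi_j .$$

By continuity, every value evaluated in the run is at least $f(\mathbf x_*)$. Since neither (a) nor (b) returns,

$$f(\mathbf a_j)\le\min_{\mathcal N_j}f\le f(\mathbf a_j)+\xi_j^3. \tag{5}$$

The window $\mathcal V$ is compact, because $\mathcal V_0$ is never inspected. Let $\mathbf w$ minimize $f$ on $\mathcal V$. Letting $j\to\infty$ in the second inequality of (5) gives $f(\mathbf w)\le f(\mathbf x_*)$, so $\mathbf w\in\mathcal L$. For $j\ge j_0$, the first inequality of (5) and B3 give

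$$f(\mathbf a_j)\le f(\mathbf w)+\xi_j^3\le f(\mathbf x_*)+\xi_j^3 .$$

Thus every point evaluated in step (c) of round $j$ satisfies

$$f(\mathbf a_j+\xi_j\mathbf b)\ge f(\mathbf x_*)\ge f(\mathbf a_j)-\xi_j^3 .$$

This is (4) with $\mathbf z_j(\mathbf b)=\mathbf a_j+\xi_j\mathbf b$, so $\mathbf x_*$ is certified. □

Outside the heuristic, step (b) of Algorithm 2 is the only operation that needs more than a comparison of two function values. Without inspections, local refinement still controls every limit point of the run, and no continuity is required.

**Theorem 8.** *Let $f:\mathbb R^n\to\mathbb R$ be arbitrary, assume B1 and B2, and let $R_l=\infty$ for all $l$. Then statements (a)–(c) of Theorem 7 hold at every limit point $\mathbf x_*$ of the whole sequence $\{\mathbf x_t\}$.*

**Proof.** If the iterate changes finitely often, then $\mathbf x_*$ is the anchor of windows of all sufficiently large levels, and it is certified by (F).

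Otherwise $\mathbf x_*$ is a limit of distinct accepted centers of partitions. Their levels tend to infinity by B2. Given $l$, choose one of level at least $l+1$ within distance $\xi_l$ of $\mathbf x_*$. Let $\mathbf a_l$ be the anchor of the window of level $l+1$ present when that center was accepted. Lemma 3(b) gives $\|\mathbf a_l-\mathbf x_*\|\le(D+1)\xi_l$, so $\mathbf x_*$ is again certified by (F). Lemma 5 completes the proof. □

## 3. Cost and limits of the framework

### 3.1. Nondegenerate problems

The quotas in Theorem 7 may be as large as desired. On nondegenerate problems, quadratically growing quotas make inspections unnecessary.

**Theorem 9.** *Assume B1 and B2. Let $f$ be $C^2$ with nonsingular Hessian at every stationary point in $\mathcal L$, and let $h_l\ge\beta\xi_l$ for all $l$ and some $\beta>0$. There is a constant $C$, depending on $f$, $\mathbf x_1$, $n$, $\alpha$, $\beta$, $\Lambda$ and $K$ but not on the choices in steps 2 and 3, with the following property. If $R_l\ge C(l+1)^2$ for all $l$, then Algorithm 2 is never called. Moreover, for $0<\eta\le1/2$, at most $C\log^2(1/\eta)$ passes of the entire run start at a point with $\|\nabla f\|>\eta$.*

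**Proof.** It suffices to consider runs without inspections, to bound the passes, and to show that fewer than $C(l+1)^2$ windows of level $l$ are discarded.

The set $\mathcal Z$ of stationary points in $\mathcal L$ is finite and nonempty. By nondegeneracy and compactness, $\operatorname{dist}(\mathbf y,\mathcal Z)$ and $\|\nabla f(\mathbf y)\|$ are within constant factors of each other on $\mathcal L$.

Let $L$ be a Lipschitz constant of $\nabla f$ on a ball containing the $2\Lambda$-neighborhood of $\mathcal L$. If step 3 fails at $\mathbf y$ at depth $l$, the choice of $\mathbf b$ made in Lemma 5(a) gives

$$0\le-\alpha\xi_l\|\nabla f(\mathbf y)\|+2L\Lambda^2\xi_l^2,\qquad\text{so}\qquad \|\nabla f(\mathbf y)\|\le 2L\Lambda^2\xi_l/\alpha. \tag{6}$$

List the iterates without repetitions. Give each the level of the partition in which it was found, and give $\mathbf x_1$ level $0$. By (6) and Lemma 3(b), there is $C_1$ such that an iterate of level $l$ is within $C_1\xi_l$ of $\mathcal Z$. Since $h_l\ge\beta\xi_l$, the number of iterates of each level is at most a constant $C_2$.

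An iterate with $\|\nabla f\|>\eta$ therefore has level $O(\log(1/\eta))$, and there are $O(\log(1/\eta))$ such iterates. By (6), step 3 can fail at one of them only at depth $O(\log(1/\eta))$. Each failure increases the depth, so $O(\log(1/\eta))$ passes start at each of them. This proves the bound on the passes.

Choose an integer $c\ge1$ such that $2C_1\xi_c\le K$ and $(2C_1+2D)\xi_c$ is smaller than the distance between any two distinct points of $\mathcal Z$. Fix $l\ge1$ and call an iterate *fine* if its level is at least $l+c$.

Of two consecutive fine iterates, the earlier was either found in the same pass as the later or was the starting point of that pass. By Lemma 3(b) they are within $2D\xi_{l+c}$ of each other, so they are near the same point of $\mathcal Z$. A maximal block of consecutive fine iterates thus has diameter at most $2C_1\xi_{l+c}\le K\xi_l$. There are at most $C_2(l+c)$ iterates that are not fine, and at most that many blocks.

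Each iterate causes at most one discard at level $l$. Suppose an iterate in a block causes one. By (3), it is farther than $K\xi_i\ge K\xi_l$ from the anchor of some $\mathcal V_i$ with $1\le i\le l$, and $\mathcal V_i$ is discarded too. That anchor is not in the block. Hence $\mathcal V_i$ is one of the at most $l$ windows of levels $1,\dots,l$ present when the block began. A block therefore causes at most $l$ discards at level $l$, and the total is at most $C_2(l+c)(l+1)$. □

### 3.2. Comparisons and continuity

We next ask whether any method could do better than Theorem 7. Let $\mathcal F$ be the class of $C^\infty$ functions on $\mathbb R^n$ with compact level sets. Put $\varphi(s)=se^{-1/s}$ for $s>0$ and $\varphi(s)=0$ otherwise.

**Definition 10.** A *deterministic method* evaluates $f$ at points $\mathbf z_1,\mathbf z_2,\dots$, where $\mathbf z_1$ is fixed and $\mathbf z_{t+1}$ is determined by $f(\mathbf z_1),\dots,f(\mathbf z_t)$. It is *comparison-based* if $\mathbf z_{t+1}$ is determined by the signs of the pairwise differences of these values. Its iterates are the best evaluated points, as before.

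**Theorem 11.** *Let $n\ge2$. Suppose the iterates of a deterministic method converge to a stationary point for every $f\in\mathcal F$. Then*

*(a) its iterates diverge on some continuous function with compact level sets;*

*(b) the method is not comparison-based.*

**Proof.** We first describe a building block. Let $\mathcal E=\{Q\le1\}$ be an ellipsoid, where $Q$ is a strictly convex quadratic with minimum $0$. For $\mathbf p\in\operatorname{int}\mathcal E$, $v\in\mathbb R$ and $c>0$, put

$$q(\mathbf z)=v+c\,(Q(\mathbf z)-1)e^{\mathbf w^{\mathrm T}\mathbf z},\qquad \mathbf w=\frac{\nabla Q(\mathbf p)}{1-Q(\mathbf p)}. \tag{7}$$

Then $\{q<v\}=\operatorname{int}\mathcal E$, and $\nabla q\ne\mathbf 0$ on $\partial\mathcal E$. In the interior, the stationary points of $q$ are those of the strictly concave function $\log(1-Q(\mathbf z))+\mathbf w^{\mathrm T}\mathbf z$. Hence $\mathbf p$ is the only stationary point of $q$ in $\mathcal E$.

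Let $\mathcal H_k=\{\mathbf z:(-1)^k\mathbf z^{\mathrm T}\mathbf e^1>1\}$. We construct functions $g_k\in\mathcal F$, times $t_1<t_2<\cdots$ and ellipsoids $\mathcal E_k$. Write $\mathbf y_k$ for the iterate at time $t_k$ of the run on $g_k$, and $v_k=g_k(\mathbf y_k)$. The following properties will hold.

- (i) $\mathbf y_k\in\partial\mathcal E_k$, $\{g_k<v_k\}=\operatorname{int}\mathcal E_k$, and $g_k\ge v_k-2^{-k}$.
- (ii) The interior of $\mathcal E_k$ meets both $\mathcal H_k$ and $\mathcal H_{k+1}$. The function $g_k$ has exactly one stationary point in $\mathcal E_k$, and it lies in $\mathcal H_k\cap\operatorname{int}\mathcal E_k$.
- (iii) $\mathcal E_{k+1}\subset\operatorname{int}\mathcal E_k$, $v_{k+1}<v_k$, and $g_{k+1}\le v_k$ on $\mathcal E_k$. Also $g_{k+1}=g_k$ outside $\operatorname{int}\mathcal E_k$ and at the first $t_{k+1}$ points evaluated in the run on $g_k$.

To start, let $t_1=1$ and let $\mathcal E_1$ be a large ball with $\mathbf z_1$ on its boundary and with interior meeting both half-spaces. Take $q$ from (7) with $v=0$, $\mathbf p\in\mathcal H_1$ and $c$ small. Put $g_1=\chi q+(1-\chi)\|\mathbf z\|^2$, where $\chi:\mathbb R^n\to[0,1]$ is smooth, compactly supported and equal to $1$ near $\mathcal E_1$.

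Suppose $g_k$ is given. By (i), its iterates stay in $\mathcal E_k$ from time $t_k$ on. By the hypothesis they converge to the stationary point in (ii). Choose $t_{k+1}>t_k$ such that the iterate $\mathbf y_{k+1}$ at that time lies in $\mathcal H_k\cap\operatorname{int}\mathcal E_k$. Its value $v_{k+1}$ is below $v_k$. Let $\mathcal S$ be the finite set of points other than $\mathbf y_{k+1}$ evaluated by then.

Since $n\ge2$, some segment from $\mathbf y_{k+1}$ to a point of $\mathcal H_{k+1}\cap\operatorname{int}\mathcal E_k$ misses $\mathcal S$. Let $\mathcal E_{k+1}$ be an ellipsoid with this segment as an axis, thin enough to lie in $\operatorname{int}\mathcal E_k\setminus\mathcal S$. Take $q$ from (7) for $\mathcal E_{k+1}$, with $v=v_{k+1}$, $\mathbf p\in\mathcal H_{k+1}$, and $c$ so small that $q\ge v_{k+1}-2^{-k-1}$.

Choose $v'\in(v_{k+1},v_k)$ below every value of $g_k$ on $\mathcal S$ that exceeds $v_{k+1}$. Let $\theta$ be smooth and nondecreasing, equal to $v_{k+1}$ on $(-\infty,v_{k+1}]$ and to the identity on $[v',\infty)$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ near $\mathcal E_{k+1}$, and supported in $(\operatorname{int}\mathcal E_k\setminus\mathcal S)\cap\{q<v_k\}$. Define

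$$g_{k+1}=\chi q+(1-\chi)\,\theta\circ g_k .$$

The function $\theta\circ g_k$ is at least $v_{k+1}$ everywhere and at most $v_k$ on $\mathcal E_k$. It agrees with $g_k$ on $\mathcal S$ and outside $\operatorname{int}\mathcal E_k$. Also $q(\mathbf y_{k+1})=v_{k+1}$. This gives (iii), so the runs on $g_k$ and $g_{k+1}$ coincide up to time $t_{k+1}$. Properties (i) and (ii) for $k+1$ follow from those of $q$.

For $m\ge k$, properties (i) and (iii) imply

$$g_m=g_k\ \text{ outside }\operatorname{int}\mathcal E_k,\qquad v_k-2^{1-k}\le g_m\le v_k\ \text{ on }\mathcal E_k. \tag{8}$$

Thus $g_m$ converges uniformly to a continuous function $g$ with compact level sets. By (iii), the run on $g$ has all the $\mathbf y_k$ among its iterates. Since $\mathbf y_{k+1}\in\mathcal H_k$, it diverges. This proves (a).

By (8), $\varphi(g-v_k)=\varphi(g_k-v_k)$, which is a smooth function. Choose $c_k>0$ so that the derivatives of $c_k\varphi(g-v_k)$ of orders $0,\dots,k$ are bounded by $2^{-k}$ on the ball of radius $k$ about the origin. Then

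$$f=\sum_{k\ge1}c_k\,\varphi(g-v_k)$$

is smooth. It has compact level sets because its first term does and all terms are nonnegative.

Every value of $g$ evaluated in the run on $g$ exceeds some $v_k$. Hence $f$ orders the evaluated points exactly as $g$ does, including ties. A comparison-based method would have the same divergent iterates on $f\in\mathcal F$, contrary to the hypothesis. This proves (b). □

Part (a) shows that B3 cannot be reduced to continuity. Part (b) shows that Theorem 7 needs an operation beyond comparisons, and that Theorem 8 cannot be strengthened to convergence.

### 3.3. Local minimizers

The stated aim of [9] is convergence to a local minimizer. A covering step [5] gives local minimality of refined points, and Theorem 7 gives convergence. No deterministic method in the sense of Definition 10 guarantees both.

**Theorem 12.** *For every $n\ge1$ and every deterministic method there is $f\in\mathcal F$ whose iterates do not converge to a local minimizer of $f$.*

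**Proof.** We construct functions $f_k\in\mathcal F$ whose sets of global minimizers $\mathcal A_k$ are finite unions of disjoint closed balls of positive radius. Start with $f_1(\mathbf z)=\varphi(\|\mathbf z-\mathbf z_1\|^2-1)$.

Let $\mathbf y_k$ be the first point of $\mathcal A_k$ evaluated in the run on $f_k$, if there is one. It is an iterate, and $\mathbf y_1=\mathbf z_1$. Replace the ball containing $\mathbf y_k$ by two disjoint closed balls inside it. Choose them entirely within distance $2^{-k}$ of $\mathbf y_k$, with $\mathbf y_k$ on the boundary of one of them.

For each ball of the resulting family, call the concentric closed ball with radius smaller by the factor $1-2^{-k}$ its *core*, and the closure of the remainder its *shell*. On each ball take a smooth radial function that equals $1$ on the core, decreases strictly to $0$ across the shell, and vanishes outside. Subtract from $f_k$ a positive multiple of their sum, so small that its derivatives of orders $0,\dots,k$ are bounded by $2^{-k}$.

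The result is $f_{k+1}$, and $\mathcal A_{k+1}$ is the union of the cores. The values at $\mathbf y_k$ and at all earlier evaluated points are unchanged, and none of these points lies in $\mathcal A_{k+1}$.

Suppose first that the run on some $f_{k+1}$ never enters $\mathcal A_{k+1}$. Subtract a smooth nonnegative function that is positive exactly on $\operatorname{int}\mathcal A_{k+1}$. This does not change the run. From $\mathbf y_k$ on, all iterates lie in the union of the shells, which is closed. No point of a shell is a local minimizer of the new function, because moving toward the center lowers the value. The theorem follows in this case.

Otherwise the construction continues indefinitely, and $f_k$ converges with all derivatives to some $f_\infty\in\mathcal F$. Every $\mathbf y_k$ is an iterate of the run on $f_\infty$, and $f_\infty(\mathbf y_k)=\min f_k\to\min f_\infty$. On $\mathcal A=\bigcap_k\mathcal A_k$ the function $f_\infty$ equals its minimum, and no point of $\mathcal A$ is evaluated. If the iterates diverge, we are done. Suppose they converge to $\mathbf x_*$, so that $f_\infty(\mathbf x_*)=\min f_\infty$.

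For each $k$, one of the two balls created at $\mathbf y_k$ misses $\mathbf x_*$, and therefore contains only finitely many of the points $\mathbf y_m$. From some stage on, the balls inside it are no longer split and are only replaced by their cores. Since $\prod_{m\ge1}(1-2^{-m})>0$, it contains a nonempty open ball $\mathcal O_k\subseteq\mathcal A$.

Subtract from $f_\infty$ a smooth nonnegative function that is positive exactly on the bounded open set $\bigcup_k\mathcal O_k$. The resulting $f\in\mathcal F$ has the same run and the same value at $\mathbf x_*$. The balls $\mathcal O_k$ approach $\mathbf x_*$, and $f<f(\mathbf x_*)$ on each of them. Hence $\mathbf x_*$ is not a local minimizer. □

## 4. Conclusion

Local refinement on nested windows, together with inspections, strengthens the conclusion of [9, Theorem 16] from stationarity of the limit points of a subsequence to convergence of the whole sequence to one stationary point. This holds for every continuously differentiable function with compact level sets, with an arbitrary heuristic and with every decrease accepted. Local Hölder continuity can replace continuous differentiability for convergence, and differentiability at the limit then suffices for stationarity.

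For deterministic methods that keep the best evaluated point, stationarity of the limit cannot be replaced by local minimality. In dimension at least two, neither the use of function values beyond comparisons nor a restriction on the modulus of continuity can be removed.

We have not shown that the exponential cost of an inspection is necessary, and we have not tested the method numerically. Whether convergence of the iterates on all smooth functions with compact level sets is compatible with a worst-case bound polynomial in the dimension is left open.
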